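# Two Commodity Network Design: A Short Proof of the Convex Hull Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sastry's convex hull theorem for uncapacitated two commodity network design on an undirected graph. The support of every feasible point of his reformulation contains a 0-1 feasible point made of at most five paths, and so every extreme point is 0-1. No algorithm or dual solution is needed. The reformulation printed in his 1997 working paper is integral, but it forces the two commodities to meet and can therefore miss the optimum. We correct this with one additional variable. The corrected system is also integral, has $O(m)$ variables and $O(n)$ equations, and yields the convex hull of the feasible designs by projection.

**Key words and phrases:** network design, convex hull, extended formulation

## 1 Introduction

This paper concerns the design of an uncapacitated network for two commodities. Let $G=(N,A)$ be an undirected graph with $n$ nodes and $m$ arcs. For $k=1,2$, one unit must be sent from an origin $O_k$ to a destination $D_k$ in the same component of $G$. Some of these four nodes may coincide. Installing arc $(i,j)$ costs $w_{ij}\ge 0$, and using an installed arc is free.

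A *flow* $x$ has nonnegative values $x_{ij}$ and $x_{ji}$ for the two directions of each arc. We write $\partial x$ for its vector of net inflows, $(\partial x)_j=\sum_i(x_{ij}-x_{ji})$, and $\chi_j$ for the unit vector of node $j$. The model is the following.

**Problem UTC**

$$\text{Min}\ \sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\partial x^k=\chi_{D_k}-\chi_{O_k},\qquad x^k_{ij}+x^k_{ji}\le y_{ij},\qquad x^k\ge0,\qquad y_{ij}\in\{0,1\}.$$

A 0-1 vector $y$ belongs to a solution exactly when its arcs connect $O_k$ to $D_k$ for both $k$. We call such a vector a *design*. Let $\mathcal F$ be the set of designs and $OPT$ the least cost of a design.

Sastry (1997, Theorem 2) states that a linear reformulation $UTC(R)$ describes the convex hull of integer solutions. He first characterises the optimal solutions, then develops and justifies a two pass shortest path algorithm, and finally builds a dual solution from its labels. His statement makes two assertions: the reformulation is integral, and it represents $UTC$ exactly. We prove the first for the system as printed. The second is false as printed (Example 1), and we prove it after adding one variable. We have not been able to consult the journal version, Sastry (2000), so our comments apply only to the working paper.

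Related integrality results are known. Martin, Rardin and Campbell (1990) obtain integral formulations from dynamic programs on acyclic hypergraphs. Jeroslow, Martin, Rardin and Wang (1992) treat Leontief flow systems, which may have cycles. Feldmann and Rai (2021) give an integral linear program for Steiner trees that is compact when the number of terminals is fixed. Closest to our setting, Siebert, Ahmed and Nemhauser (2018) prove integrality of a flow formulation for each fixed Steiner tree topology, by splitting an optimal solution into scaled optimal solutions of subproblems.

We use none of these results. Tracing an integer solution through the support of a fractional one is a familiar device in network flows. Our observation is that it settles the integrality of Sastry's system in one step, without costs, subproblems or induction. Section 2 gives two elementary lemmas on paths. Section 3 states the reformulation and proves the theorem.

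## 2 Paths in Flows and Designs

Paths are simple and may consist of a single node. A directed path is *carried* by a flow $x$ if $x$ is positive on each of its steps. The first lemma is the usual first step of flow decomposition.

**Lemma 1** *Let $x$ be a flow with $\partial x=r-s$, where $r,s\ge0$. If $r_j>0$, then $x$ carries a path to $j$ from some node $i$ with $s_i>0$. If $s_i>0$, then $x$ carries a path from $i$ to some node $j$ with $r_j>0$.*

**Proof**

Let $S$ be the set of nodes from which $x$ carries a path to $j$. No flow enters $S$, so $\sum_{t\in S}(r_t-s_t)\le0$. Hence $\sum_{t\in S}s_t\ge r_j>0$. The second statement follows by reversing the flow. □

The second lemma is a form of Sastry's observation that one shared path suffices. It holds for every design, whether optimal or not.

**Lemma 2** *Every design contains either two arc disjoint paths $O_1\to D_1$ and $O_2\to D_2$, or five arc disjoint paths*

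$$O_1\to i,\qquad i\to j,\qquad j\to D_1,\qquad O_2\to p,\qquad q\to D_2,$$

*where $(p,q)$ equals $(i,j)$ or $(j,i)$.*

**Proof**

Take a path $P_k$ from $O_k$ to $D_k$ in the design, for $k=1,2$. If they have no common node, we are done. Otherwise let $p$ and $q$ be the first and last nodes of $P_2$ that lie on $P_1$, and call these two nodes $i,j$ in their order along $P_1$. Cutting $P_1$ at $i$ and $j$ gives the first three paths. The parts of $P_2$ up to $p$ and from $q$ onwards give the other two. They share no arc with $P_1$ or with each other. □

## 3 The Convex Hull

We use Sastry's variables. The flows $e^k$ and $g^k$ carry commodity $k$ before and after the shared path. The flow $h(\delta)$ is the shared path itself, where $\delta=f$ if the commodities traverse it in the same direction and $\delta=b$ if they traverse it in opposite directions. The node vectors $u(\delta)$ and $v(\delta)$ mark where commodity 1 enters and leaves it. We add a scalar $z$, which indicates that the commodities travel separately.

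**Reformulation $Q$**

$$
\begin{aligned}
\partial e^1&=u(f)+u(b)+z\chi_{D_1}-\chi_{O_1} &&(1)\\
\partial e^2&=u(f)+v(b)+z\chi_{D_2}-\chi_{O_2} &&(2)\\
\partial h(\delta)&=v(\delta)-u(\delta),\qquad \delta=f,b &&(3)\\
\partial g^1&=(1-z)\chi_{D_1}-v(f)-v(b) &&(4)\\
\partial g^2&=(1-z)\chi_{D_2}-v(f)-u(b) &&(5)\\
&e,g,h,u,v,z\ge0.
\end{aligned}
$$

There are $12m+4n+1$ variables and $6n$ equations. We also write $Q$ for the polyhedron they define. For $X\in Q$, the *load* $\ell_{ij}(X)$ is the sum of the six flows over both directions of arc $(i,j)$. The objective is to minimise $w\cdot\ell(X)$.

Sastry's $UTC(R)$, given by his constraints (5)–(9), is exactly the face $Q_0$ of $Q$ on which $z=0$. Summing (1) over all nodes gives

$$z+\sum_{j}\big(u_j(f)+u_j(b)\big)=1. \qquad (6)$$

The working paper encodes separate paths by setting $u_{D_k}(f)=v_{D_k}(f)=1$ for both $k$. This violates (6) when $D_1\ne D_2$. The following example shows that no other encoding within $Q_0$ would work.

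**Example 1**

Let $G$ be the path $O_1,D_1,O_2,D_2$ with arc costs $1,3,1$, so that $OPT=2$. Take any point of $Q_0$, and let $U_\delta$ and $V_\delta$ be the sums of $u(\delta)$ and $v(\delta)$ over $S=\{O_1,D_1\}$. By (1), (2) and (5):

- the net flow of $e^1$ out of $S$ is $1-U_f-U_b$;
- the net flow of $e^2$ into $S$ is $U_f+V_b$;
- the net flow of $g^2$ out of $S$ is $V_f+U_b$.

These add up to at least 1, and only the middle arc joins $S$ to the other nodes. Every point of $Q_0$ therefore costs at least 3. □

We define two kinds of 0-1 points, called *routings*. Variables that are not mentioned are zero.

- A *separate routing* has $z=1$, and $e^k$ is the unit flow on a path $O_k\to D_k$ for $k=1,2$.
- A *shared routing* has $u_i(\delta)=v_j(\delta)=1$ for one choice of $i,j,\delta$. Put $(p,q)=(i,j)$ if $\delta=f$, and $(p,q)=(j,i)$ if $\delta=b$. Five of its flows are unit flows on paths:

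$$e^1:O_1\to i,\qquad h(\delta):i\to j,\qquad g^1:j\to D_1,\qquad e^2:O_2\to p,\qquad g^2:q\to D_2 .$$

The paths of a routing may overlap. Substitution in (1)–(5) shows that every routing lies in $Q$. The arcs used by a routing connect both origin destination pairs, so they form a design.

We need two textbook facts about a rational polyhedron in the nonnegative orthant (Schrijver (1986), Chapters 8 and 16). Each of its points is a convex combination of extreme points plus a nonnegative vector. If its extreme points are integral, it is the convex hull of its integer points.

**Theorem 1**

*(i) Every extreme point of $Q$ is a routing. Consequently, each of $Q$ and $Q_0$ has only 0-1 extreme points and is the convex hull of its integer points.*

*(ii) The convex hull of the designs is*

$$\operatorname{conv}\mathcal F=\{y:\ \ell(X)\le y\le \mathbf 1\ \text{ for some } X\in Q\}.$$

*(iii) For every $w\ge0$, the minimum of $w\cdot\ell(X)$ over $Q$ equals $OPT$ and is attained by a routing.*

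**Proof**

(i) Let $X\in Q$. We find a routing $R$ that is positive only in coordinates where $X$ is positive.

If $z>0$, Lemma 1 applied to (1) and (2) shows that $e^k$ carries a path $O_k\to D_k$ for $k=1,2$. Let $R$ be the separate routing on these paths.

If $z=0$, then (6) gives some $u_i(\delta)>0$. By Lemma 1 applied to (3), $h(\delta)$ carries a path from $i$ to a node $j$ with $v_j(\delta)>0$. Define $p,q$ from $i,j,\delta$ as above. Then $u(f)+u(b)$ is positive at $i$, and $u(f)+v(b)$ is positive at $p$. So Lemma 1 applied to (1) and (2) gives paths $O_1\to i$ and $O_2\to p$ carried by $e^1$ and $e^2$. Likewise $v(f)+v(b)$ is positive at $j$, and $v(f)+u(b)$ is positive at $q$. So Lemma 1 applied to (4) and (5) gives paths $j\to D_1$ and $q\to D_2$ carried by $g^1$ and $g^2$. Let $R$ be the shared routing on these five paths.

In both cases the points $X\pm\varepsilon(X-R)$ satisfy (1)–(5), and they are nonnegative for small $\varepsilon>0$. If $X$ is extreme, this forces $X=R$. Since $Q_0$ is a face of $Q$, its extreme points are among those of $Q$.

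(ii) Lemma 2 says that each design $y$ admits a routing $R$ with $\ell(R)\le y$. The right hand side is convex, so it contains $\operatorname{conv}\mathcal F$.

Conversely, by (i), any $X\in Q$ is coordinatewise at least a convex combination of routings. The load of each routing is at least the design formed by its arcs. Hence

$$\ell(X)\ge y'\quad\text{for some } y'\in\operatorname{conv}\mathcal F. \qquad (7)$$

Adding a given arc to every design in a convex combination raises that coordinate to 1 and leaves the others unchanged. By convexity, we can thus raise any coordinate to any value up to 1 while remaining in $\operatorname{conv}\mathcal F$. Therefore every $y$ with $y'\le y\le\mathbf 1$ lies in $\operatorname{conv}\mathcal F$.

(iii) By (7), every point of $Q$ costs at least $OPT$. Lemma 2 applied to an optimal design gives a routing that costs at most $OPT$. □

The theorem also tells us exactly what the printed system misses. Let $a(i,j)$ be the shortest distance from $i$ to $j$ under $w$. Let $\nu_0$ be the optimal value of $UTC(R)$, with $\nu_0=\infty$ if it is infeasible.

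**Corollary 1** *For every $w\ge0$,*

$$OPT=\min\{\nu_0,\ a(O_1,D_1)+a(O_2,D_2)\}.$$

*In particular, the printed reformulation has value $OPT$ whenever sharing is cheaper than two shortest paths.*

**Proof**

By part (i), $\nu_0$ is the least cost of a shared routing. The least cost of a separate routing is $a(O_1,D_1)+a(O_2,D_2)$. Now apply part (iii). □

## 4 Conclusions

The convex hull theorem for two uncapacitated commodities rests on two facts. Every feasible point of the reformulation has a routing in its support, and every design contains a routing on arc disjoint paths. The first fact gives integrality, both for Sastry's printed system and for the system with the variable $z$. Together, the two facts show that the system with $z$ yields the convex hull of the designs. Since integrality is proved without reference to costs, the reformulation has a 0-1 optimal solution for every linear objective that is bounded below on it.

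## 5 References

Feldmann, A.E. and A. Rai (2021) "On Extended Formulations for Parameterized Steiner Trees", *IPEC 2021*, LIPIcs 214, 18:1-18:16.

Jeroslow, R.G., K. Martin, R.L. Rardin and J. Wang (1992) "Gainfree Leontief Substitution Flow Problems", *Mathematical Programming* 57, 375-414.

Martin, R.K., R.L. Rardin and B.A. Campbell (1990) "Polyhedral Characterization of Discrete Dynamic Programming", *Operations Research* 38, 127-138.

Sastry, T. (1997) "Two Commodity Network Design: The Convex Hull", Working Paper 1411, Indian Institute of Management, Ahmedabad.

Sastry, T. (2000) "A Characterization of the Two-Commodity Network Design Problem", *Networks* 36, 9-16.

Schrijver, A. (1986) *Theory of Linear and Integer Programming*, Wiley, Chichester.

Siebert, M., S. Ahmed and G. Nemhauser (2018) "A Linear Programming Based Approach to the Steiner Tree Problem with a Fixed Number of Terminals", arXiv:1812.02237.
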